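\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal V}
\newcommand{\bA}{\mathbf A}
\newcommand{\bb}{\mathbf b}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathrm P}

\title{\bf Memory, Latency and Dynamic Range in Online Spectral Estimation by Linear Recursions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forgetting factor periodogram of Kazi, Adams and Cohen tracks a spectrum at $M$ frequencies with $M$ complex registers. We determine how quickly estimators of this kind can react to a change when the spectrum has a large dynamic range $R$. The estimator may be any function of $D$ registers that are updated linearly, with deterministic but arbitrarily time-varying coefficients. It must detect a line of amplitude $a$ that appears at a monitored frequency, in Gaussian noise whose spectrum is $R$ times higher outside a band around that frequency. The bands are fixed and disjoint, and $R\to\infty$ with $a\to0$ and $a^2\log R\to\infty$. For $D=M$ the least latency has order $\sqrt R/a$, and the forgetting factor periodogram attains this order. For every $D>M$ it has order $\log R$. For one frequency we find the exact constant for every $D\ge2$, and show that staggered asymmetric tapers attain it. For several frequencies we find the constant up to a relative error of the order of bandwidth over spacing. The lower bound uses a determinant to reduce an arbitrary time-varying recursion to a single finite taper.
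\end{abstract}

\noindent{\it Keywords:} Spectral leakage, forgetting factors, data tapers, detection delay, potential theory

\section{Introduction}

A spectral estimator that runs on a data stream should store little and should react soon after the process changes. It should also keep power in one part of the spectrum from leaking into estimates made in another. The last requirement conflicts with the first two. Leakage is suppressed by a taper that falls smoothly to zero at its ends, and such a taper gives almost no weight to the newest observations. Those observations must nevertheless be remembered, because later estimates will need them.

\citet{kazi} proposed the forgetting factor periodogram (FFP), and built online Whittle estimators upon it. Their starting point is that a forgetting factor is a data taper which can be updated with one complex register per frequency. They prove that, for a fixed stationary process and forgetting factors tending quickly to one, the FFP has the limiting distribution of the periodogram. Leakage vanishes in that limit, and so does the ability to adapt. This raises the question of how much better a fixed-memory taper can be when both matter. We answer it for linear recursions with deterministic coefficients. Our criterion is the \emph{latency} with which a weak spectral line is detected in Gaussian noise of dynamic range $R\to\infty$.

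Offline, the best tapers are classical, and their leakage is exponentially small in their length \citep{dolph,slepian}. Online work has taken three routes. Recursive windows are impulse responses of time-invariant filters of low order \citep{barnwell,lindeberg}. Minimum-phase windows shorten the delay of a given finite window \citep{suwu}, and related causal designs are used in early warning pipelines \citep{kennington}. Finally, a finite taper can be applied to overlapping segments \citep{welch}, with one accumulator for each unfinished segment, as in a decimating filter \citep{crochiere}. These are all constructions. We know of no earlier lower bound that relates leakage and delay to the number of registers of a general time-varying recursion. Such a recursion need not be periodic, and it may superpose parts of many tapers in one register at very different scales.

In Section 2 we define the estimators and the criterion. In Section 3 we show that, with one register per monitored frequency, the latency grows as a power of $R$ and the FFP is optimal up to a constant factor. Section 4 contains the main result. One further register, shared among all the frequencies, makes the latency logarithmic in $R$. For a single frequency, a band of half-width $W$ and $D\ge2$ registers, the least latency is
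\[
(1+o(1))\,\log R\;\inf_{0\le k<1}\frac{(1-k)/2+1/(D-1)}{I_W(k)},
\]
where $I_W$ is the elliptic integral \eqref{eq:I}. The logarithmic order is achieved by classical overlapped segments. What is new is the constant, and the proof that no linear recursion improves on it. We also compare with estimators of unrestricted memory, and in Section 5 we evaluate the constant. Proofs are in the appendices.

\section{Linear Online Spectral Estimators}

\subsection{Recursively computed tapers}

We work with complex-valued series, as in the drifter application of \citet{kazi}. Frequencies are taken modulo one, and $|f|$ is the distance from $f$ to the nearest integer. The FFP at time $T$ is a normalised version of $|J_T(f;\lambda)|^2$, where
\begin{equation}\label{eq:ffp}
J_T(f;\lambda)=\lambda J_{T-1}(f;\lambda)+X_Te^{-i2\pi fT}.
\end{equation}

\begin{definition}
A \emph{$D$-register scheme} is a recursion $Z_0=0$, $Z_T=\bA_TZ_{T-1}+\bb_TX_T$ in $\mathbb C^D$, where the matrices $\bA_T$ and vectors $\bb_T$ are deterministic and otherwise arbitrary.
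\end{definition}

The FFP at $M$ frequencies, with any deterministic sequence of forgetting factors, is an $M$-register scheme. We assume exact arithmetic, and we do not count as memory the coefficients, which are independent of the data. A forgetting factor that is tuned from the data falls outside the definition. Of our lower bounds, only Theorem \ref{thm:free} applies to it.

For a finitely supported sequence $h$ write $\langle X,h\rangle=\sum_tX_t\overline{h(t)}$ and $\hat h(f)=\sum_th(t)e^{-i2\pi ft}$, and let $\|h\|$ be the $\ell^2$ norm. Let $\V_T$ be the space of those $h$ for which $\langle X,h\rangle$ is a linear function of $Z_T$. These are the modulated tapers available at time $T$. They vanish after time $T$, and the recursion gives
\begin{equation}\label{eq:trunc}
\dim\V_T\le D,\qquad h\one_{\le t}\in\V_t\quad\text{for all } h\in\V_T,\ t\le T,
\end{equation}
where $h\one_{\le t}$ is $h$ set to zero after time $t$. This is the usual rank constraint on a time-varying system \citep{dewilde}.

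\subsection{Latency}

\begin{assumption}\label{ass}
The frequencies $f_1,\dots,f_M$, the half-bandwidth $W\in(0,1/2)$ and the number $D$ are fixed. The spacing $\Omega=\min_{\kappa\ne\kappa'}|f_\kappa-f_{\kappa'}|$ exceeds $2W$, with $\Omega=\infty$ if $M=1$. As $R\to\infty$, the amplitude $a=a_R>0$ satisfies $a\to0$ and $a^2\log R\to\infty$.
\end{assumption}

The amplitude condition says that the line is invisible in a bounded number of observations, but would be clearly visible in $\log R$ observations of unit white noise. For $\kappa=1,\dots,M$ define the spectral density function (SDF)
\[
S_\kappa(f)=\begin{cases}1,&|f-f_\kappa|\le W,\\ R,&\text{otherwise.}\end{cases}
\]
Let $\Prob_{\kappa,\nu}$ be the law of
\[
X_t=\xi_t+a\,e^{i2\pi f_\kappa t}\,\one\{t>\nu\},\qquad t\ge1,
\]
where $\{\xi_t\}$ is a zero-mean, circularly symmetric, stationary Gaussian process with SDF $S_\kappa$. The value $\nu=\infty$ means that no line appears.

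\begin{definition}
A scheme has \emph{latency at most $N$} if there are a burn-in time $\nu_0$ and tests $\psi_{\kappa,T}(Z_T)\in\{0,1\}$ such that, for all $\kappa$, all $\nu\ge\nu_0$ and all $T\ge\nu+N$,
\[
\Prob_{\kappa,\infty}(\psi_{\kappa,T}=1)\le1/3,\qquad \Prob_{\kappa,\nu}(\psi_{\kappa,T}=1)\ge2/3 .
\]
We write $N_D(R)$ for the least latency of a $D$-register scheme, and $N_\infty(R)$ for the least latency when the tests may use all of $X_1,\dots,X_T$.
\end{definition}

The scheme may depend on $R$, $a$, $W$ and the frequencies. The same scheme must serve every $\kappa$ and $\nu$. Each test may combine all the registers in any way, so the lower bounds also cover estimators that fit a model to the current registers.

\section{One Register per Frequency}

The FFP has the best order of latency that its memory permits.

\begin{theorem}\label{thm:one}
Under Assumption \ref{ass} there are constants $c,C>0$ such that, for large $R$, every scheme with $D\le M$ registers has latency at least $c\sqrt R/a$. The FFP at $f_1,\dots,f_M$, with a suitable fixed forgetting factor, has latency at most $C\sqrt R/a$.
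\end{theorem}

A natural attempt at improvement is to store the FFP with fixed $\lambda$ on a finer grid, or to replace \eqref{eq:ffp} by a cascade of first-order filters. After a change of phase these recursions are time-invariant, and their latency is still a power of $R$.

\begin{proposition}\label{prop:lti}
Under Assumption \ref{ass} there is $c>0$ such that every $D$-register scheme with $\bA_T\equiv\bA$ of spectral radius less than one and $\bb_T\equiv\bb$ has latency at least $c(\sqrt R/a)^{1/D}$.
\end{proposition}

Both statements are proved in Appendix \ref{app:poly}.

\section{Staggered Taper Estimation}

\subsection{The optimal latency}

For $0\le k<1$ and $\beta\ge0$ define
\begin{equation}\label{eq:I}
I_W(k)=\int_k^1\sqrt{\frac{x^2-k^2}{1-x^2}}\;\frac{2\sin\pi W\,dx}{\sqrt{1-x^2\sin^2\pi W}},
\qquad
c_\beta(W)=\inf_{0\le k<1}\frac{(1-k)/2+\beta}{I_W(k)} .
\end{equation}

\begin{theorem}\label{thm:main}
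Let Assumption \ref{ass} hold, let $D>M$ and put $\beta=M/(D-M)$. Then
\[
c_\beta(W)-\frac{1+\beta}{\pi\Omega}\;\le\;\liminf_{R\to\infty}\frac{N_D(R)}{\log R}\;\le\;\limsup_{R\to\infty}\frac{N_D(R)}{\log R}\;\le\;c_\beta(W).
\]
In particular, for $M=1$ and every $D\ge2$, $N_D(R)/\log R\to c_{1/(D-1)}(W)$.
\end{theorem}

For $M\ge2$ the gap between the two sides is at most a fraction $2\tan(\pi W)/\Omega$ of $c_\beta(W)$, by \eqref{eq:cbeta} below. We do not know whether the upper bound is exact in that case.

The upper bound comes from the following estimator. Fix a taper $h_0,\dots,h_{L-1}$ and let $\Delta=\lceil L/(D-M)\rceil$. Segment $j$ is assigned to the frequency $f_\kappa$ with $\kappa\equiv j\pmod M$, and its transform is
\begin{equation}\label{eq:Y}
Y_j=\sum_{u=0}^{L-1}h_uX_{j\Delta-u}\,e^{-i2\pi f_\kappa(j\Delta-u)},
\end{equation}
with $X_t=0$ for $t\le0$. At most $D-M$ segments are open at once, so $D-M$ registers, used in rotation, accumulate these sums. At time $j\Delta$ the total $Y_j$ overwrites the $\kappa$th of the other $M$ registers. The squared modulus of that register is the current estimate of the SDF at $f_\kappa$. It is refreshed every $M\Delta=\beta L+O(1)$ steps. Appendix \ref{app:upper} shows that, for Gaussian data, this estimate keeps the limiting distribution of the periodogram.

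The form of $c_\beta$ can now be read off. A taper of length $L$ whose mass lies at delay $(1-k)L/2$ can have leakage about $\exp\{-LI_W(k)\}$, and no less. So $L$ must be about $\log R/I_W(k)$, and the wait for a refresh adds $\beta L$ to the delay.

A general scheme has no segments, and its tapers can be arbitrarily long. For the lower bound we select a large number $n$ of its tapers and form a determinant of their localised transforms. This determinant is the transform of a single finite taper. Its leakage is about $R^{-n}$, its delay is the sum of the $n$ delays, and its length is controlled by $D-M$. The bound for a single taper then applies. The length estimate is a time-varying counterpart of the relation between state dimension and degrees of maximal minors in linear systems theory \citep{forney}.

\subsection{Unrestricted memory}

Some latency is forced by causality alone. The next statement is essentially the gain--phase relation of \citet{bode} in statistical form. We include it as the benchmark for Theorem \ref{thm:main}.

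\begin{theorem}\label{thm:free}
Under Assumption \ref{ass}, $N_\infty(R)/\log R\to c_0(W)=\cot(\pi W)/(2\pi)$.
\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:free} show that $N_D(R)$ has order $\log R$ for every $D>M$.

\section{The Latency Constant}

Write
\[
I_W(k)=2\tan(\pi W)\int_k^1\sqrt{\frac{x-k}{1-x}}\,\phi(x)\,dx,\qquad
\phi(x)=\sqrt{\frac{x+k}{x+1}}\,\frac{\cos\pi W}{\sqrt{1-x^2\sin^2\pi W}} .
\]
On $[k,1]$ we have $1-C_W(1-k)\le\phi\le1-(1-k)/4$ for a constant $C_W$. Without $\phi$ the integral equals $\pi(1-k)/2$. It follows that $c_0(W)=\cot(\pi W)/(2\pi)$. It also follows that the ratio minimised in \eqref{eq:I} is at least
\[
c_0(W)\Bigl(1+\frac{2\beta}{1-k}\Bigr)\Bigl(1+\frac{1-k}{4}\Bigr),
\]
and that for $k$ near $1$ it is at most the same expression with $2C_W$ in place of $1/4$. Hence
\begin{equation}\label{eq:cbeta}
c_\beta\ge(1+2\beta)c_0,\qquad c_\beta/c_0-1\asymp\sqrt\beta\quad\text{as }\beta\to0 .
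\end{equation}
For one frequency, therefore, order $\epsilon^{-2}$ registers are necessary and sufficient to come within a factor $1+\epsilon$ of the unrestricted latency constant.

The value $k=0$ corresponds to the symmetric Dolph--Chebyshev taper. It is never the minimiser, because $I_W(0)-I_W(k)=O(k^2\log(1/k))$ as $k\to0$. Table \ref{tab} shows the size of the gain for narrow bands. It is small for two registers per frequency and tends to a factor $\pi/2$ as the memory grows.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Registers per frequency, $D/M$ & 2 & 3 & 5 & 9 & $\infty$\\
\midrule
Optimal $k$ & 0.09 & 0.16 & 0.26 & 0.38 & $\to1$\\
$2\pi W c_\beta(W)$ & 1.48 & 0.97 & 0.70 & 0.55 & 0.32\\
The same with $k=0$ & 1.50 & 1.00 & 0.75 & 0.63 & 0.50\\
\bottomrule
\end{tabular}
\caption{Rounded values of formula \eqref{eq:I} in the limit $W\to0$. They are not used in the proofs.}
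\label{tab}
\end{table}

\appendix

\section{Schemes with Polynomial Latency}\label{app:poly}

Throughout the appendices $\Lambda=\log R$, $R$ is large, and constants do not depend on $R$. The variance of $\langle X,h\rangle$ under $\Prob_{\kappa,\nu}$ is
\[
\|h\|_\kappa^2=\int_{-1/2}^{1/2}|\hat h(f)|^2S_\kappa(f)\,df .
\]
We have $1\le S_\kappa\le R$, and $S_\kappa S_{\kappa'}\ge R$ for $\kappa\ne\kappa'$. Therefore
\begin{equation}\label{eq:norms}
\|h\|\le\|h\|_\kappa\le R^{1/2}\|h\|,\qquad |\langle h,g\rangle|\le R^{-1/2}\|h\|_\kappa\|g\|_{\kappa'}\quad(\kappa\ne\kappa').
\end{equation}

\begin{lemma}\label{lem:witness}
If the latency is at most $N$, then for every $\kappa$ and all large $T$ there is $g=g_{\kappa,T}\in\V_T$ with
\begin{equation}\label{eq:witness}
\|g\|_\kappa=1,\qquad\Bigl|\sum_{t>T-N}g(t)e^{-i2\pi f_\kappa t}\Bigr|\ge\frac1{3a},\qquad \|g\|\ge\frac1{3a\sqrt N}.
\end{equation}
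The same holds for unrestricted tests, with $\V_T$ the space of all sequences on $\{1,\dots,T\}$.
\end{lemma}

\begin{proof}
The laws of $Z_T$ under $\Prob_{\kappa,\infty}$ and $\Prob_{\kappa,T-N}$ are Gaussian with a common covariance. Their Kullback--Leibler divergence is the maximum of $a^2|\sum_{t>T-N}g(t)e^{-i2\pi f_\kappa t}|^2$ over $g\in\V_T$ with $\|g\|_\kappa\le1$. Their total variation distance is at least $1/3$, so by Pinsker's inequality the divergence is at least $2/9$. The last bound in \eqref{eq:witness} follows by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
Suppose that $D\le M$ and that the latency is $N\le\sqrt R/a$. By \eqref{eq:norms} and \eqref{eq:witness}, the $M$ unit vectors $g_{\kappa,T}/\|g_{\kappa,T}\|$ have pairwise inner products of modulus at most $9a^2NR^{-1/2}\le9a$, which tends to zero. So $D=M$, these vectors form a basis of $\V_T$, and
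\[
\sum_\kappa|\alpha_\kappa|\,\|g_{\kappa,T}\|\le C\Bigl\|\sum_\kappa\alpha_\kappa g_{\kappa,T}\Bigr\|\qquad\text{for all }\alpha_1,\dots,\alpha_M .
\]
Let $K=\limsup_{T\to\infty}\max_\kappa1/\|g_{\kappa,T}\|$, which lies in $[1,\infty)$. Let $E$ be the set of frequencies outside all $M$ bands, which has measure $1-2MW>0$. Each $\hat g_{\kappa,t}$ has $L^2(E)$ norm at most $R^{-1/2}$. Hence, for all large $t$,
\[
\|\hat h\|_{L^2(E)}\le CKR^{-1/2}\|h\|\qquad\text{for every }h\in\V_t .
\]
Choose a large $T$ and a $\kappa$ such that $g=g_{\kappa,T}$ has $\|g\|\le2/K$. For $T-N<t\le T$, the last inequality applies to $g\one_{\le t}$ and $g\one_{\le t-1}$, by \eqref{eq:trunc}. The transform of their difference has constant modulus $|g(t)|$, so $|g(t)|\le CR^{-1/2}$. Now \eqref{eq:witness} gives $1/(3a)\le CNR^{-1/2}$, which is the lower bound.

For the upper bound take $N=\lceil C_1\sqrt R/a\rceil$, which is at most $R$, and $\lambda=1-1/N$. The transform of the exponential taper is bounded by a constant outside the band. So $J_T(f_\kappa;\lambda)$ has variance at most $N+CR\le(C+1)R$. Its mean is zero without the line, and is at least $aN(1-e^{-1})$ when $T\ge\nu+N$. For $C_1$ large, Chebyshev's inequality shows that the test $|J_T(f_\kappa;\lambda)|>aN/4$ succeeds.
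\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lti}]
A linear function $v^*Z_T$ gives $X_{T-j}$ the weight $\gamma_j=v^*\bA^j\bb$. These sequences decay exponentially and form a finite-dimensional space. We may therefore let $T\to\infty$ along a subsequence in Lemma \ref{lem:witness}. This gives a sequence $\gamma$ in that space with $\sum_{j<N}|\gamma_j|\ge1/(3a)$, such that $\Gamma(z)=\sum_j\gamma_jz^j$ has $L^2$ norm at most $R^{-1/2}$ on a fixed arc of the unit circle.

Now $\Gamma(z)=p(z)/\det(\mathbf I-z\bA)$ with $\deg p<D$, and the denominator has modulus at most $2^D$ on the circle. Norms on polynomials of degree less than $D$ are equivalent, so the coefficients of $p$ are at most $CR^{-1/2}$. The Taylor coefficients of $1/\det(\mathbf I-z\bA)$ are dominated by those of $(1-z)^{-D}$. Thus $1/(3a)\le CR^{-1/2}N^D$.
\end{proof}

\section{Length, Delay and Leakage of a Single Taper}\label{app:single}

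We use a logarithmic potential carried by a pass arc and a stop arc, as in the asymptotic theory of equiripple filters \citep{shen}. We identify a frequency $f$ with the point $e^{i2\pi f}$. Fix $k\in[0,1)$, define $W_0\in[0,W)$ by $\sin\pi W_0=k\sin\pi W$, and put
\[
\Phi(z)=\Bigl(\frac{1-2z\cos2\pi W_0+z^2}{1-2z\cos2\pi W+z^2}\Bigr)^{1/2},\qquad|z|<1,\qquad\Phi(0)=1 .
\]

\begin{lemma}\label{lem:U}
There is a probability measure $\sigma$ supported on $\{|f|\le W_0\}\cup\{|f|\ge W\}$, and on the second arc alone if $k=0$, such that
\[
U(z)=\int\log\frac{|z-\zeta|}{|1-\zeta|}\,d\sigma(\zeta)
\]
is continuous on $\mathbb C$ and the following hold.
\begin{enumerate}
\item[(a)] For $|z|<1$, $\int z(z-\zeta)^{-1}d\sigma(\zeta)=(1-\Phi(z))/2$.
\item[(b)] For $0<r<1$, $U(re^{i\omega})$ is even in $\omega$ and strictly decreasing on $[0,\pi]$.
\item[(c)] On the unit circle $U\le0$. Moreover $U=0$ for $|f|\le W_0$, and $U=-I_W(k)/2$ for $|f|\ge W$.
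\item[(d)] As $r\uparrow1$, $\Phi(r)\to k$ and $U(r)/\log r\to(1-k)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<|z|<1$ put $y=(z+1/z)/2$, which is not in $[-1,1]$. Then
\[
\Phi^2=1-\frac{\cos2\pi W_0-\cos2\pi W}{y-\cos2\pi W}.
\]
This never lies in $(-\infty,0]$, so $\operatorname{Re}\Phi>0$. If $\operatorname{Im}z>0$ then $\operatorname{Im}y<0$, and so $\operatorname{Im}\Phi<0$. On the circle, $\Phi$ is purely imaginary for $W_0<|f|<W$ and real on the other arcs. It is unbounded only at $f=\pm W$, where it has inverse square root singularities, so it belongs to the Hardy space $H^{3/2}$. Hence
\[
\Phi(z)=\int\frac{\zeta+z}{\zeta-z}\,d\sigma(\zeta),\qquad d\sigma=\operatorname{Re}\Phi(e^{i2\pi f})\,df .
\]
This gives the support of $\sigma$ and (a). The potential is continuous because the density is in $L^{3/2}$.

By (a), at $z=re^{i\omega}$ we have $r\partial_rU=\operatorname{Re}(1-\Phi)/2$ and $\partial_\omega U=\operatorname{Im}\Phi/2$. Since $\sigma$ is invariant under conjugation, (b) follows. Since $U(1)=0$ and $\Phi(r)\to\sin\pi W_0/\sin\pi W$, so does (d). Letting $r\uparrow1$ shows that $U$ is constant on each of the two arcs, and decreases between them by
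\[
\frac12\int_{2\pi W_0}^{2\pi W}\sqrt{\frac{\cos2\pi W_0-\cos\omega}{\cos\omega-\cos2\pi W}}\,d\omega .
\]
The substitution $x=\sin(\omega/2)/\sin\pi W$ turns this into $I_W(k)/2$.
\end{proof}

\begin{lemma}\label{lem:ineq}
Let $\ell,A>0$ and $\mu$ be constants. Suppose that, along a sequence $\Lambda\to\infty$, there are polynomials $q$ such that
\begin{enumerate}
\item[(i)] $\deg q\le\ell\Lambda+o(\Lambda)$;
\item[(ii)] $|q|\le e^{o(\Lambda)}$ on the unit circle, and $|q|^2\le e^{-A\Lambda+o(\Lambda)}$ for $|f|\ge W$;
\item[(iii)] some coefficient of index at most $\mu\Lambda+o(\Lambda)$ has modulus at least $e^{-o(\Lambda)}$.
\end{enumerate}
Then $\mu+\beta\ell\ge c_\beta(W)A$ for every $\beta\ge0$.
\end{lemma}

\begin{proof}
After increasing $\ell$ by an arbitrarily small amount, we may assume that $\deg q\le\ell\Lambda$. For any $k$, the function $\log|q|-\ell\Lambda U$ is subharmonic off the support of $\sigma$ and bounded above near infinity. It is therefore bounded everywhere by its maximum on that support.

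Suppose that $A>\ell I_W(0)$, and take $k=0$. By Lemma \ref{lem:U}(c), $\log|q|\le-(A-\ell I_W(0))\Lambda/2+o(\Lambda)$ on the whole circle. This contradicts (iii). So $A\le\ell I_W(0)$. Since $I_W$ is continuous and tends to $0$ at $1$, we can choose $k$ with $\ell I_W(k)=A$.

For this $k$, (ii) gives $\log|q|\le\ell\Lambda U+o(\Lambda)$ on the support of $\sigma$, and hence everywhere. Cauchy's coefficient estimate on $|z|=r<1$, together with (iii) and Lemma \ref{lem:U}(b), gives $\mu\log r\le\ell U(r)$. By Lemma \ref{lem:U}(d), $\mu\ge\ell(1-k)/2$. Therefore $\mu+\beta\ell\ge A\{(1-k)/2+\beta\}/I_W(k)$.
\end{proof}

\begin{lemma}\label{lem:attain}
For every $\beta\ge0$ and $\eta>0$ there is a polynomial $q$, of some degree $\ell$, with $|q|\le1=q(1)$ on the unit circle, such that $\mu=q'(1)$ and $A=-\log\max_{|f|\ge W}|q|^2$ are positive and
\[
(\mu+\beta\ell)/A\le c_\beta(W)+\eta .
\]
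\end{lemma}

\begin{proof}
Fix $k$ and $r\in(0,1)$. For each $\ell$ choose points $\zeta_1,\dots,\zeta_\ell$ on the circle whose empirical measure tends weakly to $\sigma$ as $\ell\to\infty$. Put $p_\ell(z)=\prod_j(rz-\zeta_j)$. Uniformly on the circle,
\[
\ell^{-1}\log|p_\ell(z)|\to U(rz)+\text{const},\qquad \ell^{-1}zp_\ell'(z)/p_\ell(z)\to(1-\Phi(rz))/2 .
\]
Let $z_\ell$ maximise $|p_\ell|$ on the circle. By Lemma \ref{lem:U}(b), $z_\ell\to1$. Set $q(z)=p_\ell(z_\ell z)/p_\ell(z_\ell)$. Then $|q|\le1=q(1)$, and $q'(1)$ is real because $|q(e^{i\omega})|$ is stationary at $\omega=0$. Moreover
\[
\mu/\ell\to(1-\Phi(r))/2,\qquad A/\ell\to2\{U(r)-U(re^{i2\pi W})\}.
\]
As $r\uparrow1$ these limits tend to $(1-k)/2$ and $I_W(k)$. It remains to choose $k$, then $r$, then $\ell$.
\end{proof}

\section{Latency of the Staggered Estimator}\label{app:upper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
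Fix $\eta>0$ and take $q,\ell,\mu,A$ from Lemma \ref{lem:attain}. Put $n=\lceil(1+\eta)\Lambda/A\rceil$, $w=\lceil\eta\Lambda\rceil$, $v=\lfloor n\mu\rfloor$ and $L=n\ell+w$. In \eqref{eq:Y} use the taper
\[
H(z)=\sum_{u=0}^{L-1}h_uz^u=w^{-1/2}(1+z+\dots+z^{w-1})\,q(z)^n .
\]
Its leakage satisfies $R\int_{|f|\ge W}|H|^2df\le Re^{-An}\le R^{-\eta}$.

By Taylor's theorem $|q(e^{i\omega})-e^{i\mu\omega}|\le C\omega^2$. Both terms have modulus at most one, so
\[
|q(e^{i\omega})^n-e^{iv\omega}|\le\min(2,\;Cn\omega^2+|\omega|).
\]
This is $o(1)$ for $|\omega|\le n^{-2/3}$. Outside that interval, Fej\'er's kernel of order $w$ has mass $O(n^{2/3}/w)=o(1)$. Hence $h$ is within $o(1)$, in $\ell^2$, of the rectangular taper $w^{-1/2}\one\{v\le u<v+w\}$. In particular $Y_j$ has variance $1+o(1)$ under $\Prob_{\kappa,\nu}$, once $j\Delta\ge L$.

Let $N=M\Delta+v+w$, $\nu\ge L$ and $T\ge\nu+N$. The segment held for $f_\kappa$ at time $T$ ended after time $\nu+v+w$, so the line covers the whole rectangle. By the Cauchy--Schwarz inequality, the mean of that $Y_j$ is $a(\sqrt w+o(\sqrt L))=a\sqrt w(1+o(1))$. Since $a^2w\to\infty$, both error probabilities of the test $|Y_j|^2>a^2w/4$ tend to zero, uniformly in $T$ and $\nu$. Finally,
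\[
N/\Lambda\to(1+\eta)(\mu+\beta\ell)/A+(1+\beta)\eta ,
\]
and $\eta$ is arbitrary.
\end{proof}

The same two estimates on $H$ give the limiting distribution. Let the data be zero-mean, stationary and circularly symmetric Gaussian. Suppose that their SDF is at most $R$ outside the band around $f_\kappa$, and that inside the band it equals a fixed bounded function $S$, continuous at $f_\kappa$. By Fej\'er's theorem, $Y_j$ then converges in distribution to $\mathcal{CN}(0,S(f_\kappa))$ as $R\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:free}]
We have $N_\infty\le N_D$ for every $D$, and $c_\beta\to c_0$ by \eqref{eq:cbeta}. This gives the upper bound.

For the lower bound let $N=N_\infty(R)$, take $g$ from Lemma \ref{lem:witness}, and put $H(z)=\sum_jg(T-j)e^{-i2\pi f_\kappa(T-j)}z^j$. Then $\int|H(e^{i2\pi f})|^2S_\kappa(f_\kappa+f)\,df=1$. For $|z|=r<1$ the Poisson kernel is at most $(1+r)/(1-r)$. The mass that it gives to the arc $|f|\ge W$ is least at $z=r$, where it equals
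\[
m(r)=\frac2\pi\arctan\Bigl(\frac{1-r}{1+r}\cot\pi W\Bigr).
\]
Subharmonicity of $\log|H|$ and Jensen's inequality give
\[
\log|H(z)|^2\le\log\frac{1+r}{1-r}-\Lambda m(r),\qquad|z|=r .
\]
By \eqref{eq:witness}, some coefficient of $H$ of index less than $N$ has modulus at least $1/N$. Cauchy's estimate now yields $\liminf N/\Lambda\ge m(r)/\{2\log(1/r)\}$. The right side tends to $\cot(\pi W)/(2\pi)$ as $r\uparrow1$.
\end{proof}

\section{Lower Bound for Time-Varying Recursions}\label{app:lower}

Suppose that $N_D(R)\le c\Lambda$ along a sequence $R\to\infty$, where $c>0$. Fix $\delta>0$ with $W+\delta<\min(1,\Omega)/2$, and fix integers $G>p\ge1$. Put
\[
d=D-M,\qquad b=\lceil c\Lambda/p\rceil,\qquad N=pb,
\]
and take a scheme with latency at most $N$. Shift the origin of time so that Lemma \ref{lem:witness} applies at every $T\ge0$. We examine the scheme only at the times $jb$, $0\le j\le G$. Write $g_\kappa^j=g_{\kappa,jb}$, and note that $\|g_\kappa^j\|^2\ge1/N$. Constants may now depend on $c,\delta,p,G$. A quantity is \emph{negligible} if it is $O(R^{-\gamma})$ for some constant $\gamma>0$.

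We first construct a probe that is localised in both time and frequency.

\begin{lemma}\label{lem:probe}
There are $m=\lceil C_\delta\Lambda\rceil$, with $C_\delta$ depending only on $\delta$, and a probability vector $s$ on $\{-m,\dots,m\}$ such that $\sum_{|t|\ge b}s(t)$ is negligible and
\[
\rho(h;f,u)=\sum_th(t)e^{-i2\pi ft}s(t-u)
\]
has the following properties.
\begin{enumerate}
\item[(a)] $|\rho(h;f,u)|\le\|h\|$. If $|f-f_\kappa|\ge W+\delta$, then $|\rho(h;f,u)|\le2R^{-1/2}\|h\|_\kappa$.
\item[(b)] For every $\kappa$ and $j$ there is $u>(j-p)b$ with $|\rho(g_\kappa^j;f_\kappa,u)|\ge1/(N+m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s(t)$ be proportional to
\[
\Bigl(\frac{\sin(\pi\delta t/2)}{\pi\delta t/2}\Bigr)^2\,\binom{2m}{m+t}\Big/\binom{2m}{m}.
\]
This expression equals one at $t=0$, and the ratio of binomial coefficients is at most $e^{-t^2/(2m)}$. So $s(t)\le C(1+t^2)^{-1}e^{-t^2/(2m)}$, which gives the tail bound.

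The first factor is the Fourier transform of a probability distribution on $[-\delta/2,\delta/2]$. The transform of the second is at most $(2m+1)\cos^{2m}(\pi f)$ in modulus. Hence, for a suitable $C_\delta$,
\[
|\hat s(f)|\le(2m+1)\cos^{2m}(\pi\delta/2)\le1/R\qquad\text{for }|f|\ge\delta .
\]
The first bound in (a) holds because $s$ is a probability vector. For the second, use $|\rho(h;f,u)|\le\int|\hat h(f')||\hat s(f-f')|\,df'$. The band around $f_\kappa$ contributes at most $\|h\|/R$, and its complement at most $R^{-1/2}\|h\|_\kappa$.

For (b), put $\nu=(j-p)b$. The sum $\sum_{u>\nu}s(t-u)$ differs from $\one\{t>\nu\}$ by at most $C/(1+|t-\nu|)$, which is square summable in $t$. By \eqref{eq:witness}, and since $a\to0$,
\[
\Bigl|\sum_{u>\nu}\rho(g_\kappa^j;f_\kappa,u)\Bigr|\ge\frac1{3a}-C\ge1 .
\]
At most $N+m$ terms of this sum are nonzero.
\end{proof}

At each time, $M$ of the $D$ dimensions are occupied by the tapers $g_\kappa^j$. We remove them by projection. Let $\Pi_j$ be the orthogonal projection in $\ell^2$ onto the complement of $g_1^j,\dots,g_M^j$. For $h\in\V_{jb}$ with $1\le j\le G$, define
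\[
\tilde h=\Pi_0\Pi_1\cdots\Pi_{j-1}h .
\]
The index $j$ will always be specified along with $h$. The sequence $\tilde h$ vanishes after time $jb$.

\begin{lemma}\label{lem:project}
Let $B=\Lambda^{3G}$.
\begin{enumerate}
\item[(a)] If $h\in\V_{jb}$ and $\|h\|_\kappa\le1$, then $\|\tilde h\|\le1$, $\|\tilde h\|_\kappa\le B$, and
\[
\tilde h=h-\sum_{0\le j'<j}\alpha_{j'}g_\kappa^{j'}+\varepsilon,\qquad\text{where }\sum_{j'}|\alpha_{j'}|\le B\text{ and }\|\varepsilon\|\le BR^{-1/2}.
\]
\item[(b)] Fix $0\le j<G$. The truncations $\tilde h\one_{\le jb}$, over all $h\in\V_{j'b}$ and all $j<j'\le G$, lie in one space of dimension at most $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $x$ write $\Pi_jx=x-\sum_{\kappa'}\gamma_{\kappa'}g_{\kappa'}^j$. The Gram matrix of the $g_{\kappa'}^j$ has diagonal entries in $[1/N,1]$. By \eqref{eq:norms} its other entries are at most $R^{-1/2}$ in modulus. So these $M$ vectors are independent, and every $|\gamma_{\kappa'}|$ is at most $CN\|x\|_\kappa$. For $\kappa'\ne\kappa$, the normal equation of index $\kappa'$ and \eqref{eq:norms} give
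\[
|\gamma_{\kappa'}|/N\le R^{-1/2}\|x\|_\kappa+R^{-1/2}\sum_{\kappa''}|\gamma_{\kappa''}|,
\qquad\text{so}\qquad|\gamma_{\kappa'}|\le CN^2R^{-1/2}\|x\|_\kappa .
\]
Since $\|g_{\kappa'}^j\|_\kappa\le R^{1/2}$, we obtain $\|\Pi_jx\|_\kappa\le CN^2\|x\|_\kappa$. Apply these bounds at most $G$ times, and collect the terms with $\kappa'\ne\kappa$ into $\varepsilon$. Orthogonal projections do not increase the $\ell^2$ norm, so (a) follows.

For (b), the vector $\Pi_{j+1}\cdots\Pi_{j'-1}h$ is a sum of elements of spaces $\V_T$ with $T>jb$. By \eqref{eq:trunc}, its truncation at $jb$ lies in $\V_{jb}$. Truncation at $jb$ commutes with $\Pi_0,\dots,\Pi_j$, because the vectors that define them vanish after time $jb$. Thus $\tilde h\one_{\le jb}\in\Pi_0\cdots\Pi_j\V_{jb}$. This space has dimension at most $D-M$, since $\Pi_j$ annihilates $M$ independent vectors of $\V_{jb}$.
\end{proof}

Next we select tapers that respond to later probes than their predecessors do. Part (b) below expresses that, if such tapers arrive rarely, each must have a short delay when it arrives.

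\begin{lemma}\label{lem:records}
There is an $n$ with $\lfloor G/(p+1)\rfloor\le n\le MG$, and there are indices $\kappa_l$, times $T_l=j_lb$ with $1\le j_1\le\dots\le j_n\le G$, positions $u_l>-N$, and tapers $h_l\in\V_{T_l}$ with $\|h_l\|_{\kappa_l}\le1$, for $l=1,\dots,n$, such that
\begin{enumerate}
\item[(a)] $\bigl|\det[\rho(\tilde h_l;f_{\kappa_{l'}},u_{l'})]_{l,l'=1}^n\bigr|\ge\Lambda^{-C}$;
\item[(b)] $\tau:=\sum_l(T_l-u_l)\le\{n(p+1)-M(G-p)\}\,b$.
\end{enumerate}
\end{lemma}

\begin{proof}
For integers $0\le j\le G$ and $-p\le y\le G+1$, define
\[
\Theta_\kappa(j,y)=\sup\Bigl\{|\rho(h;f_\kappa,u)|:\ h\in\bigcup_{0\le j'\le j}\V_{j'b},\ \|h\|_\kappa\le1,\ u>yb\Bigr\}.
\]
This is nondecreasing in $j$ and nonincreasing in $y$. By Lemma \ref{lem:probe}, $\Theta_\kappa(j,j-p)\ge1/(N+m)$, and $\Theta_\kappa(j,j+1)$ is negligible.

Put $Q=MG+2$. The intervals $(\theta^Q,\theta]$ with $\theta=B^{-Q^v}$, $v=0,1,\dots$, are disjoint, and there are boundedly many numbers $\Theta_\kappa(j,y)$. So for some bounded $v$ the interval contains none of them. Fix this $\theta$. It satisfies $\Lambda^{-C}\le\theta\le1/B<1/(N+m)$. Define
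\[
F_\kappa(j)=\max\{y:\Theta_\kappa(j,y)>\theta\}.
\]
Then $F_\kappa$ is nondecreasing and $j-p\le F_\kappa(j)\le j$. Call $(\kappa,j)$ a \emph{record} if $1\le j\le G$ and $F_\kappa(j)>F_\kappa(j-1)$. For each $\kappa$, any $p+1$ consecutive values of $j$ in $\{1,\dots,G\}$ include a record. List all the records as $(\kappa_l,j_l)$, with $j_l$ nondecreasing. Their number $n$ satisfies the stated bounds.

At a record, $\Theta_{\kappa_l}(j_l-1,F_{\kappa_l}(j_l))$ is at most $\theta$, and hence at most $\theta^Q$. We can therefore choose $h_l\in\V_{T_l}$ with $\|h_l\|_{\kappa_l}\le1$, and $u_l>F_{\kappa_l}(j_l)b$, such that
\begin{equation}\label{eq:record}
|\rho(h_l;f_{\kappa_l},u_l)|>\theta,\qquad
|\rho(h;f_{\kappa_l},u_l)|\le\theta^Q\|h\|_{\kappa_l}\quad(h\in\V_{jb},\ 0\le j<j_l).
\end{equation}

Consider the matrix in (a). All its entries have modulus at most one. By \eqref{eq:record} and Lemma \ref{lem:project}(a), its diagonal entries have modulus at least $\theta-B\theta^Q-BR^{-1/2}\ge\theta/2$. Now let $l<l'$. If $\kappa_l\ne\kappa_{l'}$, the entry is negligible by Lemma \ref{lem:probe}(a). If $\kappa_l=\kappa_{l'}$, then $j_l<j_{l'}$, and the entry has modulus at most $(1+B)\theta^Q+BR^{-1/2}$. In both cases it is at most $3\theta^{Q-1}$. Every permutation other than the identity uses an entry above the diagonal. So the determinant has modulus at least $(\theta/2)^n-3\,n!\,\theta^{Q-1}$. Since $Q-1>n$ and $\theta\to0$, this proves (a).

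For (b), let $j_l^+$ be the index of the next record with the same $\kappa$, or $G+1$ if there is none. Then $F_{\kappa_l}(j_l)=F_{\kappa_l}(j_l^+-1)\ge j_l^+-1-p$, so
\[
T_l-u_l\le\{p+1-(j_l^+-j_l)\}\,b .
\]
For each $\kappa$ the first record has $j\le p+1$, so the gaps $j_l^+-j_l$ for that $\kappa$ add up to at least $G-p$. Summing over $l$ gives (b).
\end{proof}

We now merge the $n$ tapers into one.

\begin{proposition}\label{prop:det}
The polynomial
\[
q(z)=\det\Bigl[\sum_t\tilde h_l(t)\,e^{-i2\pi f_{\kappa_{l'}}t}\,s(t-u_{l'})\,z^{T_l-t}\Bigr]_{l,l'=1}^n
\]
has the following properties.
\begin{enumerate}
\item[(a)] $|q(1)|\ge\Lambda^{-C}$, and $|q|\le n!$ on the unit circle.
\item[(b)] $|q|\le n!\,(2B)^nR^{-n/2}$ for $W+\delta\le|f|\le\Omega/2$.
\item[(c)] The moduli of the coefficients of index greater than $\tau+nb$ have a negligible sum.
\item[(d)] $\deg q\le d(Gb+N+m)+nb$.
\end{enumerate}
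\end{proposition}

\begin{proof}
Each entry is a polynomial, because $\tilde h_l$ is finitely supported and vanishes after $T_l$. At $z=e^{i2\pi f}$ its modulus is $|\rho(\tilde h_l;f_{\kappa_{l'}}+f,u_{l'})|\le1$. With Lemma \ref{lem:records}(a), this gives (a). If $W+\delta\le|f|\le\Omega/2$, then $|f_{\kappa_{l'}}+f-f_{\kappa_l}|\ge W+\delta$ for all $l$ and $l'$. So Lemma \ref{lem:probe}(a) gives (b).

Expanding the determinant by linearity in its columns,
\begin{equation}\label{eq:expand}
q(z)=\sum_{t_1,\dots,t_n}\det[\tilde h_l(t_{l'})]\;\Bigl(\prod_{l}e^{-i2\pi f_{\kappa_l}t_l}s(t_l-u_l)\Bigr)\;z^{\sum_l(T_l-t_l)} .
\end{equation}
The exponent of $z$ equals $\tau+\sum_l(u_l-t_l)$. If it exceeds $\tau+nb$, then $u_l-t_l>b$ for some $l$. The moduli of all such terms add up to at most $n!\,n\sum_{|t|>b}s(t)$. This proves (c).

For (d), take a nonzero term of \eqref{eq:expand} and sort its times as $t_{(1)}<\dots<t_{(n)}$. They all exceed $-N-m$, by the support of $s$. We claim that
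\[
t_{(l)}>T_{l-d}-b\qquad\text{for }d<l\le n .
\]
Put $j=j_{l-d}-1$. At most $l-d-1$ of the tapers $\tilde h_{l'}$ have $j_{l'}\le j$. By Lemma \ref{lem:project}(b), the truncations at $jb$ of all the others span at most $d$ dimensions. So the columns of $[\tilde h_{l'}(t)]$ with $t\le jb$ span at most $l-1$ dimensions. A nonzero determinant therefore uses at most $l-1$ of them, which proves the claim.

Now pair $t_{(l)}$ with $T_{l-d}$ for $l>d$. Each pair contributes at most $b$ to the exponent. At most $d$ times $t_{(l)}$ and equally many $T_l$ remain, and each remaining pair contributes at most $Gb+N+m$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Pass to a subsequence on which $n$ is constant. If $M=1$, put $K=0$ and $\chi=1$. If $M\ge2$, put $K=\lceil n\Lambda/(\pi\Omega)\rceil$ and let $\chi$ be the Dolph--Chebyshev polynomial of degree $K$,
\[
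\chi(e^{i2\pi f})=e^{i\pi fK}\,\frac{\mathrm{Ch}_K(\cos(\pi f)\sec(\pi\Omega/2))}{\mathrm{Ch}_K(\sec(\pi\Omega/2))},
\]
where $\mathrm{Ch}_K$ is the Chebyshev polynomial of the first kind. Then $|\chi|\le1=\chi(1)$ on the circle. Since $\mathrm{Ch}_K(\sec y)\ge e^{Ky}/2$ for $0\le y<\pi/2$, we also have $|\chi|\le2R^{-n/2}$ for $|f|\ge\Omega/2$.

By Proposition \ref{prop:det}, the product $q\chi$ is bounded on the circle, and $|q\chi|^2\le e^{-n\Lambda+o(\Lambda)}$ for all $|f|\ge W+\delta$. Its value at $1$ has modulus at least $\Lambda^{-C}$, and its coefficients of index greater than $\tau+nb+K$ have a negligible sum. Its degree is $O(\Lambda)$, so some coefficient of index at most $\tau+nb+K$ has modulus at least $\Lambda^{-C'}$.

Since $b/\Lambda\to c/p$, Lemma \ref{lem:ineq} applies with half-bandwidth $W+\delta$, with $A=n$, and with
\[
\mu=\frac cp\{n(p+2)-M(G-p)\}+\frac n{\pi\Omega},\qquad
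\ell=d\Bigl(\frac{cG}p+c+C_\delta\Bigr)+\frac{cn}p+\frac n{\pi\Omega}.
\]
Because $\beta d=M$, the terms in $G$ cancel in $\mu+\beta\ell$. Dividing by $n$, we obtain
\[
c_\beta(W+\delta)\le c\Bigl(1+\frac{2+\beta}p\Bigr)+\frac{1+\beta}{\pi\Omega}+\frac{M(2c+C_\delta)}{\lfloor G/(p+1)\rfloor}.
\]
Let $G\to\infty$, then $p\to\infty$, and then $\delta\to0$. By \eqref{eq:I}, $I_{W+\delta}(k)/I_W(k)\to1$ uniformly in $k$, so $c_\beta(W+\delta)\to c_\beta(W)$. Hence $c\ge c_\beta(W)-(1+\beta)/(\pi\Omega)$, as required.
\end{proof}

\end{document}
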